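\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{cite,url}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{\LARGE \bf Coherent Guaranteed Cost Control through Lossless Delayed Squeezer Loops: Diophantine Instability and a Delay-Tolerant Realization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quadratic Hamiltonian can serve as a coherent guaranteed cost controller for an uncertain linear quantum system, and it has been proposed to realize it by closing a field loop through a static squeezer. We ask whether the guarantee survives propagation delay, assuming lossless components of unlimited bandwidth and time-invariant uncertainty. The proposed loop is unstable for every positive delay. For an open class of controllers that includes single-mode squeezing, every realization by separate single-channel loops has infinite cost for almost every choice of delays. Yet every robustly stabilizing controller has such a realization whose cost is within $O(\epsilon)$ of the ideal cost for small total delay $\epsilon$, provided that the delay ratios are fixed and badly approximable. For a class of two-loop networks on one mode, a Diophantine condition on the ratio is necessary and sufficient. Finally, every robustly stabilizing controller can be realized by one ring of passive ports and static squeezers for which the same estimate holds uniformly over all delay ratios.
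\end{abstract}

\section{INTRODUCTION}\label{sec:intro}

Coherent feedback controls a quantum plant without measuring it \cite{JNP}. For linear quantum systems with an uncertain Hamiltonian, Xiang, Petersen and Dong \cite{XPD} gave small gain and Popov designs in which the controller is an additional quadratic Hamiltonian and a bound on a quadratic cost is guaranteed. To implement the controller, they open an extra port of the plant and return its output to its input through a static squeezer. With several ports, the same device produces general Hamiltonian matrices \cite{GNP} and bilinear couplings \cite{GP}. These constructions use the zero-delay network calculus of \cite{GJN}. A physical loop has positive length, so it is natural to ask whether the guaranteed cost survives a small delay.

With delays, the closed loop is a system of neutral type. The classical theory covers the cases in which its difference part is exponentially stable or exponentially unstable \cite{HVL}. A Bogoliubov matrix has determinant one, so the first case never occurs here. At best the system is critical, with chains of characteristic roots approaching the imaginary axis. Stability tests for the critical case with commensurate delays are given in \cite{BFP}, \cite{NB}. For quantum networks, the paper \cite{GGP} describes the modes of an isolated delayed loop around a passive plant. The paper \cite{THM} treats active networks with commensurate delays and locates their poles to within $O(1/|s|)$, which does not decide stability in the critical case. The paper \cite{Yok} computes length tolerances numerically for a particular lossy feedback squeezer.

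This paper allows arbitrary delay ratios, and it treats the cost as well as stability. As in \cite{XPD}, the loops are lossless, their components are static, and the uncertainty is time-invariant. The loop of \cite{XPD} fails for every positive delay, for the classical reason that its difference part is unstable. The obvious repair is a \emph{bank} of separate loops, none of which amplifies. We prove that for an open class of controllers, including the one implemented in \cite{XPD}, every bank has infinite cost for almost all delays. However, every robustly stabilizing controller is realized by a bank that retains the cost, up to an error of the order of the delay, when the delays are small and have fixed badly approximable ratios. For a class of two-loop banks on one mode we find the exact arithmetic condition. We then realize every robustly stabilizing controller by a single \emph{ring} that retains the cost for all small delays. Thus both designs of \cite{XPD} can be implemented with their guarantees, up to this error.

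Several ingredients come from elsewhere. The instability is a collision of modes of opposite Krein signature \cite{YS}. Arithmetic conditions on lengths, delays or periods are known in the control of string networks \cite{DZ} and in other critical neutral equations \cite{Ras}, \cite{JL}. Generating a Hamiltonian by repeated passes of a field whose couplings cancel is studied, for an open line, in \cite{Karg}. Our ring closes such a line, and the new difficulty is to damp the infinitely many modes that this traps.

Section \ref{sec:sys} describes the plant and Section \ref{sec:net} the delayed networks. Section \ref{sec:perf} analyzes separated and colliding resonances. Section \ref{sec:design} constructs the two realizations. Section \ref{sec:ex} applies the results to the amplifier of \cite{XPD}, and Section \ref{sec:con} concludes.

\section{QUANTUM SYSTEMS}\label{sec:sys}

We follow the notation of \cite{XPD}. Let $a$ be a vector of $n$ annihilation operators, and put
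\begin{equation*}
x=\begin{bmatrix}a\\a^\#\end{bmatrix},\quad
J=\begin{bmatrix}I&0\\0&-I\end{bmatrix},\quad
\Sigma=\begin{bmatrix}0&I\\I&0\end{bmatrix}.
\end{equation*}
Here $^\#$ is the entrywise adjoint or conjugate. A matrix $G$ is \emph{doubled-up} if $\Sigma G^\#\Sigma=G$. It is a \emph{Bogoliubov matrix} if it is also square and $G^\dag JG=J$.

For a complex vector $c$ we write $\tilde c=\Sigma c^\#$. Operators $L_j=c_j^\dag x$ satisfy $L_j^*=\tilde c_j^\dag x$, $[L_j,L_k^*]=c_j^\dag Jc_k$ and $[L_j,L_k]=c_j^\dag J\tilde c_k$. Since $\Sigma J\Sigma=-J$, every doubled-up $G$ satisfies
\begin{equation}\label{odd}
\tilde c^\dag JG^\dag JGJ\tilde c=-c^\dag JG^\dag JGJc .
\end{equation}

The plant has Hamiltonian $\frac12x^\dag(M+E^\dag\Delta E)x$ and is coupled to external vacuum fields by $[L^T\ L^\dag]^T=Nx$. These matrices are doubled-up, and $M$ and $\Delta$ are Hermitian. The constant matrix $\Delta$ is unknown and lies in a compact set $\mathcal U$. We define
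\begin{equation}
\begin{split}
\Gamma&=N^\dag JN,\qquad d(c)=c^\dag J\Gamma Jc,\\
F_\Delta&=-iJ(M+E^\dag\Delta E)-\tfrac12J\Gamma .
\end{split}
\end{equation}
The real number $d(c)$ measures the net damping seen by the operator $c^\dag x$. By (\ref{odd}), $d(\tilde c)=-d(c)$.

A controller is a Hamiltonian $H_3=\frac12x^\dag Kx$, with $K$ Hermitian and doubled-up. Additive constants in Hamiltonians are ignored. For a matrix $W>0$, the cost is
\begin{equation}\label{cost}
\limsup_{T\to\infty}\frac1T\int_0^T\langle x(t)^\dag Wx(t)\rangle\,dt .
\end{equation}
In \cite{XPD}, $W=R+\rho K^2$. We write $\mathcal J_0(\Delta)$ for the cost when $H_3$ is added to the plant Hamiltonian directly.

\begin{definition}
The controller $K$ is \emph{robustly stabilizing} if $F_\Delta-iJK$ is Hurwitz for all $\Delta\in\mathcal U$.
\end{definition}

Theorems 3 and 4 of \cite{XPD} produce such controllers, for $\|\Delta\|\le2/\gamma$ and $0\le\Delta\le(4/\gamma)I$ respectively, with a bound $\mathcal J_0(\Delta)\le\lambda$. Indeed, completing squares in their inequalities gives the strict Lyapunov matrices $P$ and $P+\frac{\vartheta}{2}E^\dag\Delta E$, where $\vartheta$ is the Popov parameter.

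We have $\Tr(F_\Delta-iJK)=-\sum_{j\le n}\Gamma_{jj}$. Hence, when $K$ is robustly stabilizing, we may number the modes so that
\begin{equation}\label{g11}
\Gamma_{11}>0 .
\end{equation}
If $n=1$, then $\Gamma=\kappa J$ with $\kappa=\Gamma_{11}$, and $d(c)=\kappa c^\dag Jc$.

\section{FEEDBACK THROUGH DELAY LINES}\label{sec:net}

\subsection{Network Model}

We open $m$ further ports with coupling operators $L_j=c_j^\dag x$ and set $C^\dag=[c_1\cdots c_m\ \tilde c_1\cdots\tilde c_m]$. Let $u$ and $y$ be their doubled-up input and output fields, and let $A$ be the doubled-up external field. Then
\begin{equation}\label{qsde}
\begin{split}
dx&=(F_\Delta-\tfrac12JC^\dag JC)x\,dt-JC^\dag Jdu-JN^\dag JdA,\\
dy&=Cx\,dt+du .
\end{split}
\end{equation}
The output of port $j$ is delayed by $\tau_j>0$. The delayed outputs pass through a static component with Bogoliubov matrix $B$ and form $u$. Carrier phases are included in $B$, and $I-B$ is assumed invertible. We call $(B,C)$ a \emph{network}. Initially the lines contain vacuum fields and the plant is in any state with finite second moments. We write $\mathcal J_\tau(\Delta)$ for the resulting cost (\ref{cost}).

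We put $\tau=\epsilon\ell$, where $\epsilon=\sum_j\tau_j$ is the total delay, and call $\ell$ the \emph{profile}. With $\Lambda=\diag(\ell_1,\dots,\ell_m,\ell_1,\dots,\ell_m)$, define
\begin{equation}
\begin{split}
D(s)&=e^{-\epsilon s\Lambda},\qquad Q(s)=(I-BD(s))^{-1},\\
Z(s)&=C^\dag J\big(Q(s)-\tfrac12I\big)C,\\
X(s)&=J(sI-F_\Delta)+Z(s).
\end{split}
\end{equation}
On the imaginary axis $BD$ is $J$-unitary, so $Z$ is skew-Hermitian and $X+X^\dag=\Gamma$ there. With zero delay, the drift matrix is $F_\Delta-JZ(0)$. We therefore say that the network \emph{realizes} $K$ if $Z(0)=iK$. This is the sense used in \cite{XPD}.

Solving (\ref{qsde}) by the method of steps gives
\begin{equation}\label{sol}
\begin{split}
x(t)={}&\phi(t)Jx(0)-\int_0^t\psi(t-r)B\,dA_0(r)\\
&-\int_0^t\phi(t-r)N^\dag J\,dA(r).
\end{split}
\end{equation}
Here $dA_0$ is the initial content of the lines, supported in $[0,\epsilon]$. The kernels are exponentially bounded, with Laplace transforms $\hat\phi=X^{-1}$ and $\hat\psi=X^{-1}C^\dag JQ$. The characteristic function is the entire function
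\begin{equation}\label{chi}
\begin{split}
\chi(s)&=\det\begin{bmatrix}sI-F_\Delta+\frac12JC^\dag JC&JC^\dag J\\-BDC&I-BD\end{bmatrix}\\
&=\det(I-BD)\det(JX).
\end{split}
\end{equation}
The closed loop is \emph{stable} if $\chi$ has no zero with $\re s\ge0$. It is \emph{exponentially unstable} if $\chi$ has a zero with $\re s>0$.

\begin{definition}
A network realizing $K$ \emph{retains the cost} on a set $\mathcal L$ of profiles if there are $\epsilon_0,b_0>0$ such that, for all $\ell\in\mathcal L$, $0<\epsilon\le\epsilon_0$ and $\Delta\in\mathcal U$, the closed loop is stable and
\begin{equation}
|\mathcal J_\tau(\Delta)-\mathcal J_0(\Delta)|\le b_0\epsilon .
\end{equation}
\end{definition}

A guaranteed cost $\lambda$ then becomes $\lambda+b_0\epsilon$.

\begin{lemma}\label{lem:cost}
(i) If $X^{-1}$ has a pole with $\re s>0$, then the closed loop is exponentially unstable and $\mathcal J_\tau=\infty$.

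(ii) Suppose that $X^{-1}$ is in the Hardy space $H^2$ of the half plane $\re s>0$. Suppose also that $\hat\psi$ is in $H^2$ of each half plane $\re s>1/T$, and that
\begin{equation}\label{abel}
\lim_{T\to\infty}\frac1T\int_{\mathbb R}\|\hat\psi(1/T+i\omega)\|^2d\omega=0 .
\end{equation}
Then, with $\Pi=N^\dag\diag(0,I)N$,
\begin{equation}\label{h2}
\mathcal J_\tau=\frac1{2\pi}\int_{\mathbb R}\Tr\big[WX(i\omega)^{-1}\Pi X(i\omega)^{-\dag}\big]d\omega .
\end{equation}
\end{lemma}

\emph{Proof:}
The three terms of (\ref{sol}) are uncorrelated, and each contributes a non-negative amount to $\langle x^\dag Wx\rangle$.

(i) The matrix $X^{-1}J$ is a block of the inverse of the matrix in (\ref{chi}), so its poles are zeros of $\chi$. The symmetrized second moment matrix of $x(0)$ is positive definite by the uncertainty relation, and $\phi J$ is doubled-up. Hence the first term contributes at least a positive multiple of $\|\phi(t)\|^2$. Finite cost would give $\int_0^T\|\phi\|^2dt=O(T)$, and $\hat\phi$ would then be analytic for $\re s>0$.

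(ii) Since $\phi\in L^2$, the first contribution has time average zero. The third converges to (\ref{h2}) by the It\^o rule and Plancherel's theorem. The time average of the second is at most a constant times
\begin{equation*}
\frac1T\int_0^T\|\psi\|^2dt\le\frac{e^2}{T}\int_0^\infty e^{-2t/T}\|\psi\|^2dt,
\end{equation*}
which tends to zero by (\ref{abel}).
\hfill $\Box$

\subsection{Banks and Rings}

A network is in \emph{unitary form} if $B=\diag(S,S^\#)$ with $S$ unitary. Its couplings may still involve creation operators. If $G$ is a direct sum of single-channel Bogoliubov matrices, we call $(GBG^{-1},GC)$ \emph{equivalent} to $(B,C)$. Since $G$ commutes with $D$, equivalent networks have the same $X$ and $\chi$, and their functions $\hat\psi$ differ by a constant factor. Every conclusion obtained from Lemma \ref{lem:cost} therefore holds for both.

A \emph{bank} is a network in which $B$ is a direct sum of single-channel Bogoliubov matrices $B_j$. Each port then has its own loop, as in \cite{XPD}, and $Z=\sum_jZ_j$. Loop $j$ is \emph{elliptic} if $|\Tr B_j|<2$. Up to equivalence, such a loop has $B_j=\diag(e^{i\theta_j},e^{-i\theta_j})$ with $0<|\theta_j|<\pi$, and
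\begin{equation}\label{ell}
Z_j=\frac{c_jc_j^\dag}{2}\coth\frac{s\tau_j-i\theta_j}{2}-\frac{\tilde c_j\tilde c_j^\dag}{2}\coth\frac{s\tau_j+i\theta_j}{2}.
\end{equation}
A bank of these loops realizes
\begin{equation}\label{Kbank}
K=\sum_jk_j(c_jc_j^\dag+\tilde c_j\tilde c_j^\dag),
\end{equation}
with $k_j=\frac12\cot(\theta_j/2)$. That is, $H_3=\sum_jk_jL_j^*L_j$.

A \emph{ring} is a network in unitary form in which one field visits the ports in turn. The non-zero entries of $S$ are $S_{j+1,j}=1$ and $S_{1m}=e^{i\theta}$, where $0<|\theta|<\pi$. From $S^m=e^{i\theta}I$, the $(j,k)$ entry of $(I-S)^{-1}-\frac12I$ is $\frac i2\cot(\theta/2)+\frac12\operatorname{sgn}(j-k)$. With $L_\Sigma=\sum_jL_j$, the ring therefore realizes
\begin{equation}\label{Hring}
H_3=\tfrac12\cot(\theta/2)L_\Sigma^*L_\Sigma+\sum_{j>k}\im(L_j^*L_k).
\end{equation}

\section{PERFORMANCE ANALYSIS}\label{sec:perf}

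Consider a network in unitary form and a profile $\ell$. A \emph{resonance} consists of a real number $\xi_\nu$, a sign $\sigma_\nu$ and a vector $w_\nu$ such that
\begin{equation}
Be^{-i\xi_\nu\Lambda}w_\nu=w_\nu,\quad Jw_\nu=\sigma_\nu w_\nu,\quad w_\nu^\dag\Lambda w_\nu=1 .
\end{equation}
Resonances are listed with multiplicity, by taking a basis of each eigenspace. They are the modes of the lines without the plant. We put
\begin{equation}
v_\nu=C^\dag w_\nu,\qquad d_\nu=\sigma_\nu d(v_\nu).
\end{equation}
Each resonance has a mirror image $(-\xi_\nu,-\sigma_\nu,\tilde w_\nu)$ with the same $d_\nu$. The \emph{gap condition} requires that, for some $b>0$,
\begin{equation}\label{gap}
|\xi_\nu|\,|\xi_\nu-\xi_\mu|\ge1/b\quad\text{for all }\mu\ne\nu .
\end{equation}

\subsection{Performance with Separated Resonances}

\begin{theorem}\label{thm:gap}
Let a network in unitary form realize a robustly stabilizing $K$. Suppose that (\ref{gap}) and $\|w_\nu\|\le b$ hold, with one constant $b$, for all profiles in a set $\mathcal L$.

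(i) If $d_\nu\ge1/b$ for all resonances of these profiles, then the network retains the cost on $\mathcal L$.

(ii) If $d_\nu<0$ for a resonance of some $\ell\in\mathcal L$, then the closed loop with $\tau=\epsilon\ell$ is exponentially unstable for all small $\epsilon$.
\end{theorem}

For a single profile, the vectors $w_\nu$ are automatically bounded. In this subsection we use the variable $z=\epsilon s$ and write $\eta=\im z$. Unless stated otherwise, the constants in $O(\cdot)$ are independent of $\epsilon$, $\ell$, $\nu$, $z$ and $\Delta$. The proof rests on an expansion of $Q$.

\begin{lemma}\label{lem:exp}
Assume (\ref{gap}) and $\|w_\nu\|\le b$. Let $\mathcal D_\nu$ be the closed disc with center $i\xi_\nu$ and radius $r_\nu=1/(4b|\xi_\nu|)$. These discs are disjoint, $r_\nu\le|\xi_\nu|/2$, $|\xi_\nu|\ge(2b)^{-1/2}$, and each interval of length $2$ contains at most $2m$ of the $\xi_\nu$. The zeros of $\det(I-BD)$ are the points $z=i\xi_\nu$, and they are simple. Moreover,
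\begin{equation}\label{foster}
Q-Q(0)=\sum_\nu\frac{z\,w_\nu w_\nu^\dag}{i\xi_\nu(z-i\xi_\nu)} .
\end{equation}
This difference is $O(|z|)$ outside the discs, and it is $w_\nu w_\nu^\dag/(z-i\xi_\nu)+O(|z|)$ in $\mathcal D_\nu$.
\end{lemma}

\emph{Proof:}
By (\ref{gap}), $r_\nu\le|\xi_\nu-\xi_\mu|/4$, so the discs are disjoint. Taking $\mu$ to be the mirror image of $\nu$ gives the next two inequalities. The eigenvalues of the unitary matrix $Be^{-i\xi\Lambda}$ have analytic phases, with derivatives $-w^\dag\Lambda w/\|w\|^2\in[-1,0)$, where $w$ is a corresponding eigenvector. Each of the $2m$ phases thus meets $2\pi\mathbb Z$ at most once on an interval of length $2$.

Off the imaginary axis, $BD$ or its inverse is a strict contraction, so $I-BD$ is invertible. At $i\xi_\nu$ the eigenvalue $1$ is simple by (\ref{gap}). The formula for its derivative shows that the determinant has a simple zero and that $Q$ has residue $w_\nu w_\nu^\dag$.

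The meromorphic function $Q-\frac12I=\frac12(I+BD)(I-BD)^{-1}$ has non-negative Hermitian part for $\re z>0$ and is skew-Hermitian on the imaginary axis. In its Herglotz representation \cite{GT}, the measure therefore consists of the residues at the poles. There is no linear term, since $Q\to I$ as $z\to+\infty$. This gives (\ref{foster}).

The counting bound and comparison with an integral give
\begin{equation}\label{far}
\sum_{|\xi_\mu-\eta|>1}\frac1{|\xi_\mu|\,|z-i\xi_\mu|}=O\Big(\frac{\log(2+|\eta|)}{1+|\eta|}\Big).
\end{equation}
At most $2m$ terms are omitted from this sum, and each is at most $4b$ unless $z\in\mathcal D_\mu$. Finally, in $\mathcal D_\nu$, the $\nu$th term of (\ref{foster}) differs from $w_\nu w_\nu^\dag/(z-i\xi_\nu)$ by $O(1)=O(|z|)$.
\hfill $\Box$

\emph{Proof of Theorem \ref{thm:gap}:}
Let $X_0=J(sI-F_\Delta)+iK$. Since $K$ is robustly stabilizing and $\mathcal U$ is compact, $X_0^{-1}=O(1/(1+|s|))$ for $\re s\ge0$. Also, $\mathcal J_0$ is given by (\ref{h2}) with $X_0$ in place of $X$.

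\emph{Step 1: outside the discs.} Lemma \ref{lem:exp} gives $X=X_0+O(\epsilon|s|)$. For small $\epsilon$ and $\re s\ge0$, it follows that
\begin{equation}\label{rel}
X^{-1}=(I+O(\epsilon))X_0^{-1}
\end{equation}
and that $\chi\ne0$.

\emph{Step 2: inside a disc.} In $\mathcal D_\nu$ we have
\begin{equation*}
X=X_\nu+\frac{\sigma_\nu v_\nu v_\nu^\dag}{z-i\xi_\nu},\qquad X_\nu=X_0+O(\epsilon|s|),
\end{equation*}
where $X_\nu$ is analytic and $X_\nu+X_\nu^\dag=\Gamma$ on the imaginary axis. Since $\epsilon|s|$ is bounded below on the discs, $X_\nu^{-1}=(J+O(\epsilon))/s$. Put
\begin{equation*}
e_\nu=\sigma_\nu v_\nu^\dag X_\nu^{-1}v_\nu=O(\epsilon r_\nu),\qquad f_\nu=z-i\xi_\nu+e_\nu .
\end{equation*}
Then $\det X=f_\nu\det X_\nu/(z-i\xi_\nu)$, so $\chi$ and $f_\nu$ have the same zeros in $\mathcal D_\nu$. By Rouch\'e's theorem there is exactly one, $z_\nu=i\xi_\nu+O(\epsilon r_\nu)$. The quotient $(e_\nu(z)-e_\nu(z_\nu))/(z-z_\nu)$ is $O(\epsilon)$ on the boundary of the disc, and hence inside it. Thus
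\begin{equation}\label{fnu}
f_\nu(z)=(z-z_\nu)(1+O(\epsilon)).
\end{equation}
At $z=i\im z_\nu$ we have
\begin{equation*}
\re f_\nu=\frac{\sigma_\nu}{2}(X_\nu^{-1}v_\nu)^\dag\Gamma X_\nu^{-1}v_\nu=\frac{\epsilon^2}{2\xi_\nu^2}(d_\nu+O(\epsilon)).
\end{equation*}
Comparing this with (\ref{fnu}) yields
\begin{equation}\label{root}
\re z_\nu=-\frac{\epsilon^2}{2\xi_\nu^2}(d_\nu+O(\epsilon)).
\end{equation}
This proves (ii) and the stability claim in (i). We assume the hypothesis of (i) from now on.

\emph{Step 3: the cost integral.} For $\re s\ge0$, write $X^{-1}=\Phi_1+\Phi_2$, where $\Phi_2=0$ outside the discs and
\begin{equation}\label{phi2}
\Phi_2=-\frac{\sigma_\nu X_\nu^{-1}v_\nu v_\nu^\dag X_\nu^{-1}}{f_\nu}=O\Big(\frac{\epsilon^2}{\xi_\nu^2|z-z_\nu|}\Big)
\end{equation}
in $\mathcal D_\nu$. By the Sherman--Morrison formula, $\Phi_1=X_\nu^{-1}$ in $\mathcal D_\nu$. Together with (\ref{rel}), this gives $\Phi_1=(I+O(\epsilon))X_0^{-1}$ throughout the half plane. On every vertical line in it,
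\begin{equation}\label{lor}
\int_{\mathbb R}\frac{d\eta}{|z-z_\nu|^2}=\frac{\pi}{\re z+|\re z_\nu|}.
\end{equation}
Using $d\omega=d\eta/\epsilon$ and (\ref{root}), we obtain on every such line
\begin{equation*}
\int\|\Phi_2\|^2d\omega=O\Big(\epsilon\sum_\nu\xi_\nu^{-2}\Big)=O(\epsilon).
\end{equation*}
Hence $X^{-1}\in H^2$. On the support of $\Phi_2$ we have $1/|\omega|=O(\epsilon)$, so the integral of $\|\Phi_1\|^2$ over that support is $O(\epsilon)$ too. By the Cauchy--Schwarz inequality, the right side of (\ref{h2}) equals $\mathcal J_0+O(\epsilon)$.

\emph{Step 4: the initial fields.} It remains to verify the hypotheses on $\hat\psi$ in Lemma \ref{lem:cost}. In this step $\tau$ is fixed, and constants may depend on it. In $\mathcal D_\nu$ we have $X^{-1}v_\nu=(z-i\xi_\nu)X_\nu^{-1}v_\nu/f_\nu$. Hence, using (\ref{fnu}), (\ref{phi2}) and $|z-z_\nu|\le2r_\nu$,
\begin{equation*}
\hat\psi=\frac{\sigma_\nu X_\nu^{-1}v_\nu w_\nu^\dag}{f_\nu}+X^{-1}O(|\xi_\nu|)=O\Big(\frac1{|\xi_\nu||z-z_\nu|}\Big).
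\end{equation*}
Outside the discs we use (\ref{rel}), (\ref{foster}), (\ref{far}) and $|z-z_\nu|\le2|z-i\xi_\nu|$. In both cases, for $\re z\ge0$,
\begin{equation*}
\|\hat\psi\|^2=O\Big((1+|\eta|)^{-3/2}+\sum_\nu\frac1{\xi_\nu^2|z-z_\nu|^2}\Big).
\end{equation*}
By (\ref{lor}), $\hat\psi$ lies in the required Hardy spaces, and the expression in (\ref{abel}) is
\begin{equation*}
O\Big(\frac1T+\sum_\nu\frac{1}{\xi_\nu^2(\epsilon+T|\re z_\nu|)}\Big).
\end{equation*}
This tends to zero by dominated convergence.
\hfill $\Box$

\begin{remark}
By (\ref{root}), the roots approach the imaginary axis, so the stability is not exponential. Each weakly damped mode adds only $O(\epsilon/\xi_\nu^2)$ to the cost, and these contributions are summable.
\end{remark}

\subsection{Performance with Colliding Resonances}

\begin{theorem}\label{thm:ae}
Suppose that $-iJK$ has a non-zero real eigenvalue of odd algebraic multiplicity. Fix any plant, any $\Delta$ and any bank that realizes $K$. Then, for Lebesgue almost every $\tau\in(0,\infty)^m$, the closed loop is exponentially unstable and $\mathcal J_\tau(\Delta)=\infty$.
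\end{theorem}

The spectrum of $-iJK$ is symmetric about the real axis, so the hypothesis defines an open set of controllers. The arithmetic input is the next lemma, whose density argument goes back to Cassels \cite{Cas}.

\begin{lemma}\label{lem:dio}
Let $p_0,q_0\in\mathbb R$. For almost every $\alpha>0$, every real number is a limit of values $q(p-\alpha q)$ with $p\in p_0+\mathbb Z$, $q\in q_0+\mathbb Z$ and $q\to+\infty$.
\end{lemma}

\emph{Proof:}
For irrational $\alpha$ and real $\beta$, there are integers $k,l$ with $k>0$ arbitrarily large and $|k\alpha-l-\beta|<3/k$ \cite[Theorem 440]{HW}. Taking $\beta=p_0-\alpha q_0$ gives $|q(p-\alpha q)|\le4$ for arbitrarily large $q$.

Fix an integer $q_1$ and an open interval $\mathcal I\subset[-T,T]$ with rational endpoints, where $T\ge4$. Let $\mathcal E$ be the set of irrational $\alpha$ for which $q(p-\alpha q)\notin\mathcal I$ whenever $q>q_1$. Each point of $\mathcal E$ lies in arbitrarily short intervals $\{\alpha':|q(p-\alpha'q)|\le T\}$. A fraction $|\mathcal I|/(2T)$ of each such interval misses $\mathcal E$. By the Lebesgue density theorem, $\mathcal E$ is null. There are countably many choices of $q_1$ and $\mathcal I$.
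\hfill $\Box$

\emph{Proof of Theorem \ref{thm:ae}:}
By Lemma \ref{lem:cost}, it suffices to find a pole of $X^{-1}$ with $\re s>0$. Here we treat banks of elliptic loops. The Appendix covers all other banks.

\emph{Step 1: two couplings fail to commute.} Let the columns of $U$ be the vectors $c_j$ with $k_j\neq0$ in (\ref{Kbank}), and put $G=-i\diag(k_j)U^\dag JU$. Suppose that $c_j^\dag J\tilde c_k=0$ for all pairs of these vectors. Then the non-zero eigenvalues of $-iJK$, with multiplicities, are those of $\diag(G,G^\#)$. Every real one would have even multiplicity, contrary to the hypothesis. After renumbering, we therefore have
\begin{equation*}
k_1k_2\ne0,\qquad h:=c_1^\dag J\tilde c_2=[L_1,L_2]\ne0 .
\end{equation*}
We put $g_j=c_j^\dag Jc_j$ and $\delta=g_1/\tau_1-g_2/\tau_2$.

\emph{Step 2: their resonances collide.} Apply Lemma \ref{lem:dio} with $\alpha=\tau_2/\tau_1$, $q_0=\theta_1/2\pi$ and $p_0=-\theta_2/2\pi$, and set $\omega=2\pi q/\tau_1$ and $\omega'=2\pi p/\tau_2$. For almost every $(\tau_1,\tau_2)$, we obtain sequences with
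\begin{equation}\label{coll}
\omega_\nu\ge2^\nu,\qquad\omega_\nu(\omega_\nu'-\omega_\nu)\to\delta .
\end{equation}
Let $j\ge3$. In any bounded interval, the set of $\tau_j$ for which $\omega_\nu\tau_j$ is within $\nu^{-2}$ of $\pm\theta_j+2\pi\mathbb Z$ has measure $O(\nu^{-2})$. By the Borel--Cantelli lemma, almost every $\tau_j$ lies in only finitely many of these sets. The poles of $Z_j$ have order at most two. Dropping the index $\nu$, we conclude that
\begin{equation}\label{others}
Z_j(s)=O(\log^4\omega)\quad\text{if }|s-i\omega|=O(\omega^{-1/2}).
\end{equation}

\emph{Step 3: the collision is unstable.} Put $V=[v_1\ v_2]=[c_1\ \tilde c_2]$ and separate the two singular terms of (\ref{ell}):
\begin{equation}\label{split}
X=X'+v_1v_1^\dag/f_1+v_2v_2^\dag/f_2 .
\end{equation}
Here $f_1=2\tanh((s-i\omega)\tau_1/2)$ and $f_2=-2\tanh((s-i\omega')\tau_2/2)$. Then $\det X=\det X'\det\Psi/(f_1f_2)$, where
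\begin{equation}\label{Psi}
\Psi=\diag(f_1,f_2)+V^\dag X'^{-1}V .
\end{equation}
Let $s=i\omega+\zeta/\omega$. The other terms of $Z_1$ and $Z_2$ stay bounded because $\theta_j\notin\pi\mathbb Z$. Hence $X'=i\omega J+O(\log^4\omega)$ and, locally uniformly in $\zeta$,
\begin{equation}\label{limit}
\omega\Psi\to\begin{bmatrix}\tau_1\zeta-ig_1&-ih\\-i\bar h&-\tau_2(\zeta-i\delta)+ig_2\end{bmatrix}.
\end{equation}
The determinant of the limit has two zeros, with
\begin{equation}\label{rate}
\re\zeta=\pm\sqrt{\frac{|h|^2}{\tau_1\tau_2}-\frac14\Big(\delta-\frac{g_1}{\tau_1}+\frac{g_2}{\tau_2}\Big)^2}
\end{equation}
whenever the radicand is positive. It is positive for our $\delta$. By Hurwitz's theorem, $\det X$ has a zero with $\re s>0$. Since $X$ is analytic there, this zero is a pole of $X^{-1}$. The set of $\tau$ for which such a zero exists is open, and hence measurable. Fubini's theorem shows that it has full measure.
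\hfill $\Box$

The next theorem shows that the gap condition cannot be weakened in general.

\begin{theorem}\label{thm:two}
Let $n=1$, and let a bank of two elliptic loops in unitary form realize a robustly stabilizing $K$. Put $g_j=[L_j,L_j^*]$ and $h=[L_1,L_2]$. Suppose that $g_1,g_2>0$ and that the profile $\ell$ satisfies
\begin{equation}\label{window}
|g_1/\ell_1-g_2/\ell_2|<2|h|/\sqrt{\ell_1\ell_2}.
\end{equation}
If $\ell$ satisfies the gap condition, then the bank retains the cost on $\{\ell\}$. Otherwise, for each $\Delta$ and all small $\epsilon$, the closed loop is exponentially unstable and $\mathcal J_\tau(\Delta)=\infty$.
\end{theorem}

\emph{Proof:}
The resonances of loop $j$ have $d_\nu=\kappa g_j/\ell_j>0$. The first claim thus follows from Theorem \ref{thm:gap}.

Suppose that the gap condition fails. The resonances of one loop are uniformly separated from each other and from zero. For each small $\epsilon$, we can therefore choose resonances $\xi$ of loop 1 and $\xi'$ of loop 2 with $|\xi||\xi'-\xi|\le\epsilon^2$. By passing to mirror images, we may assume that $\xi$ has sign $\sigma=1$. Let $\sigma'$ be the sign attached to $\xi'$. It is enough to treat sequences $\epsilon\to0$ along which $\sigma'$ is constant.

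Put $\omega=\xi/\epsilon$ and $s=i\omega+\zeta/\xi$, so that $|\omega|\to\infty$. We use (\ref{split}) and (\ref{Psi}) with $\omega'=\xi'/\epsilon$. If $\sigma'=1$, we replace $v_2$ by $c_2$ and $f_2$ by $-f_2$. Now $X'=i\omega J+O(1)$ and $\omega(\xi'-\xi)\to0$. Hence, locally uniformly in $\zeta$,
\begin{equation*}
\omega\Psi\to\zeta\diag(\ell_1,\sigma'\ell_2)-iV^\dag JV .
\end{equation*}

If $\sigma'=-1$, this is (\ref{limit}) with $\ell$ in place of $\tau$ and $\delta=0$. By (\ref{rate}) and (\ref{window}), $\det\Psi$ has zeros with both signs of $\re\zeta$. One of them has $\re s>0$.

If $\sigma'=1$, then $|\det V|=|h|\ne0$, so $V^\dag JV$ is indefinite. The limit is therefore singular at some $\zeta=i\mu$ with $\mu<0$. By Hurwitz's theorem, there are $\zeta_\epsilon\to i\mu$ and vectors $y_\epsilon$ with $\Psi(\zeta_\epsilon)y_\epsilon=0$ and $y_\epsilon^\dag\diag(\ell_1,\ell_2)y_\epsilon=1$. The analytic function $p=\omega y_\epsilon^\dag\Psi y_\epsilon$ satisfies
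\begin{equation*}
p(\zeta)=\zeta-iy_\epsilon^\dag V^\dag JVy_\epsilon+o(1),\qquad p(\zeta_\epsilon)=0 .
\end{equation*}
Thus $y_\epsilon^\dag V^\dag JVy_\epsilon\to\mu$ and $dp/d\zeta\to1$. In particular, $p(i\im\zeta_\epsilon)=-(1+o(1))\re\zeta_\epsilon$. At this point $s$, $f_1$ and $f_2$ are imaginary and $X'+X'^\dag=\kappa J$, so
\begin{equation*}
\re p=\frac{\kappa\omega}{2}(X'^{-1}Vy_\epsilon)^\dag JX'^{-1}Vy_\epsilon=\frac{\kappa(\mu+o(1))}{2\omega}.
\end{equation*}
The zero therefore has $\re s=-\kappa\epsilon(\mu+o(1))/(2\xi^2)>0$. In both cases, Lemma \ref{lem:cost} completes the proof.
\hfill $\Box$

\begin{remark}
For $n=1$, the hypothesis of Theorem \ref{thm:ae} says that $K$ is indefinite. If instead $\pm K>0$, then $K$ is realized by one loop with $\theta=\pm\pi/2$ and $C=(\pm2K)^{1/2}$. Here $g_1=\det C>0$, so this loop retains the cost if $K$ is robustly stabilizing. For non-singular robustly stabilizing controllers on one mode, indefiniteness is thus the exact obstruction.
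\end{remark}

\section{REALIZATION OF COHERENT GUARANTEED COST CONTROLLERS}\label{sec:design}

We now give two realizations of an arbitrary robustly stabilizing controller. Both apply to the small gain design and to the Popov design of \cite{XPD}.

\subsection{Realization Using a Bank}

A real number $\alpha$ is \emph{badly approximable} if $|q||q\alpha-p|$ is bounded away from zero over all integers $p$ and $q\ne0$.

\begin{theorem}\label{thm:bank}
Every robustly stabilizing $K$ is realized by a bank with the following property. If the ratios $\ell_k/\ell_j$, $j\ne k$, of a profile $\ell$ are badly approximable, then the bank retains the cost on $\{\ell\}$.
\end{theorem}

\emph{Proof:}
By the spectral theorem, the matrices $cc^\dag+\tilde c\tilde c^\dag$ span the real space of Hermitian doubled-up matrices. They are polynomial in the real and imaginary parts of $c$, so they still span it when $c$ is restricted to a non-empty open set. By (\ref{g11}), $\{c:d(c)>0\}$ is such a set. After rescaling the vectors, we obtain (\ref{Kbank}) with $d(c_j)>0$ and $k_j=\pm\frac12$. Choose $\theta_j=\pm\pi/2$ accordingly.

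The resonances of loop $j$ are $\pi q/(2\ell_j)$ with $q$ odd, and they have $d_\nu=d(c_j)/\ell_j$. For resonances of different loops $j$ and $k$, the left side of (\ref{gap}) is
\begin{equation}\label{oddgap}
\frac{\pi^2}{4\ell_j\ell_k}\,|q|\,\Big|q\frac{\ell_k}{\ell_j}-p\Big|,\qquad p,q\text{ odd}.
\end{equation}
This is bounded away from zero, and Theorem \ref{thm:gap} applies.
\hfill $\Box$

Such profiles exist for every $m$. For instance, one may take the delays proportional to square roots of distinct primes.

\subsection{Realization Using a Ring}

The resonance frequencies of a ring depend only on its total delay. Changing the individual delays therefore cannot make them collide. For a ring we define
\begin{equation}
d_*=\min\Big\{d\Big(\sum_jw_jc_j\Big):|w_1|=\dots=|w_m|=1\Big\}.
\end{equation}

\begin{theorem}\label{thm:ring}
Let $K$ be robustly stabilizing.

(i) A ring that realizes $K$ and has $d_*>0$ retains the cost on the set of all profiles. If $d_*<0$, it is exponentially unstable for some arbitrarily small delays.

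(ii) Some ring with at most $8n^2+1$ ports realizes $K$ and has $d_*>0$. It is equivalent to a network in which each port has a passive coupling $\sqrt{\kappa_j}\,a_{k}$ to one plant mode, and consecutive ports are joined through single-channel static Bogoliubov components.
\end{theorem}

\emph{Proof:}
(i) A resonance with $\sigma=1$ has components satisfying $w_{j+1}=e^{-i\xi\ell_j}w_j$ and $w_1=e^{i\theta-i\xi\ell_m}w_m$. Since $\sum_j\ell_j=1$, this forces $\xi\in\theta+2\pi\mathbb Z$ and $|w_j|=1$. The mirror images lie in $-\theta+2\pi\mathbb Z$. Hence (\ref{gap}) holds with a constant depending only on $\theta$. Also $\|w_\nu\|^2=m$ and $d_\nu\ge d_*$ for every profile. Theorem \ref{thm:gap}(i) gives the first claim.

If $d_*<0$, let $w$ attain the minimum and choose $\xi\in\theta+2\pi\mathbb Z$ with $\xi>2\pi m$. For $j<m$, choose $\ell_j\in(0,2\pi/\xi]$ with $e^{-i\xi\ell_j}=w_{j+1}/w_j$, and put $\ell_m=1-\sum_{j<m}\ell_j>0$. This profile has a resonance with $d_\nu=d_*$, so Theorem \ref{thm:gap}(ii) applies.

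(ii) Call an operator $\alpha a_k+\beta a_k^*$ \emph{elementary} if $|\alpha|>|\beta|$. A single-channel Bogoliubov transformation turns it into $(|\alpha|^2-|\beta|^2)^{1/2}a_k$. It therefore suffices to use elementary couplings.

Write $H_3-a_1^*a_1=\frac12x^\dag K'x$, and let $[K_1'\ K_2']$ be the upper block row of $K'$. With $Y=i(K_1'a+K_2'a^\#)$, this Hamiltonian is $\sum_k\im(a_k^*Y_k)$. Any operator $\alpha a_k+\beta a_k^*$ is the sum of $(\alpha+t)a_k+\beta a_k^*$ and $-ta_k$, which are elementary for large $t$. Consequently, $H_3-a_1^*a_1$ is a sum of at most $2n^2$ terms $2\im(a_k^*Y')$ with $Y'$ elementary.

For each term we use four consecutive ports with couplings
\begin{equation*}
Y',\quad a_k,\quad -Y',\quad -a_k .
\end{equation*}
Their contribution to the double sum in (\ref{Hring}) is $2\im(a_k^*Y')$. They add up to zero, so they have no cross terms with other ports. We finish with $L_m=ta_1$, where $t>0$, and choose $\theta\in(0,\pi)$ with $\cot(\theta/2)=2/t^2$. The first term of (\ref{Hring}) is then $a_1^*a_1$, so the ring realizes $K$ for every $t$. As $t\to\infty$, $d_*=t^2\Gamma_{11}+O(t)$. By (\ref{g11}), this is positive for large $t$.
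\hfill $\Box$

\begin{remark}
The last port lets every mode of the ring leak into a damped mode of the plant. It can be made strong without changing $H_3$ because the phase $\theta$ compensates for its strength.
\end{remark}

\section{ILLUSTRATIVE EXAMPLE}\label{sec:ex}

The plant in \cite{XPD} is a degenerate parametric amplifier with $H=\frac i2(a^{*2}-a^2)$ and $L=\sqrt\kappa a$. For $\kappa=4.5$, the small gain design there gives
\begin{equation}\label{H3ex}
H_3=\tfrac i4(a^2-a^{*2}),\qquad -iJK=\begin{bmatrix}0&-\frac12\\-\frac12&0\end{bmatrix}.
\end{equation}
This controller is robustly stabilizing for $\|\Delta\|\le2$, since $M+K=-I$, $E=I$ and $\kappa>4$. The eigenvalues $\pm\frac12$ of $-iJK$ are simple, so Theorem \ref{thm:ae} applies. We compare three realizations of (\ref{H3ex}).

\emph{One loop.} The realization in \cite{XPD} has $C=I/\sqrt3$ and
\begin{equation*}
B=\frac14\begin{bmatrix}5&-3\\-3&5\end{bmatrix}.
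\end{equation*}
For the amplifier above, $[1\ {-1}]^T$ is an eigenvector of $JX(s)$ with eigenvalue
\begin{equation*}
s+\frac\kappa2+1+\frac16\,\frac{1+2e^{-s\tau}}{1-2e^{-s\tau}} .
\end{equation*}
This equals $(\kappa+1)/2$ at $s=0$ and tends to $-\infty$ as $s$ increases to $(\ln2)/\tau$. It therefore has a positive zero. By Lemma \ref{lem:cost}, the loop is exponentially unstable and has infinite cost for every $\tau>0$ and every $\kappa>0$. This does not affect the theorems of \cite{XPD}, which concern the ideal Hamiltonian.

\emph{Two loops.} Take $\theta_1=\pi/2$, $\theta_2=-\pi/2$ and
\begin{equation*}
L_1=\frac{5a-3ia^*}{\sqrt{60}},\qquad L_2=\frac{5a+3ia^*}{\sqrt{60}} .
\end{equation*}
Then $\frac12(L_1^*L_1-L_2^*L_2)=H_3$, $g_1=g_2=4/15$ and $h=i/2$. Condition (\ref{window}) holds exactly when $\alpha=\tau_2/\tau_1$ lies in $(1/16,16)$. By Theorem \ref{thm:two} and (\ref{oddgap}), for a fixed $\alpha$ in this range the bank retains the cost if and only if
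\begin{equation}\label{crit}
\inf\{|q|\,|q\alpha-p|:\ p,q\text{ odd}\}>0 .
\end{equation}
When (\ref{crit}) fails, the cost is infinite for all small $\epsilon$.

Thus the ratios $2$, $\sqrt2$ and $(1+\sqrt5)/2$ retain the cost, while $1$, $3$ and $5/3$ do not. The good ratios and the bad ratios are both dense in $(1/16,16)$. The good ones have measure zero by Lemma \ref{lem:dio}. They have Hausdorff dimension one, because the badly approximable numbers do \cite{Jar}. For equal delays the collision occurs at the first resonance, $\xi=\pi$, and (\ref{rate}) gives a root whose real part tends to $1/\pi$ as $\epsilon\to0$.

\emph{One ring.} Take $\theta=\pi/2$ and
\begin{equation*}
L_1=\sqrt2\big[(1-\tfrac i2)a+\tfrac14a^*\big],\quad L_2=\sqrt2\big[\tfrac i2a-\tfrac14a^*\big].
\end{equation*}
Then $L_\Sigma=\sqrt2a$ and $\im(L_2^*L_1)=-a^*a-\frac12\im(a^2)$, so (\ref{Hring}) equals (\ref{H3ex}). Both couplings are elementary, with equivalent passive rates $19/8$ and $3/8$. The triangle inequality gives
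\begin{equation*}
d_*\ge2\kappa\Big[\Big(\frac{\sqrt5-1}{2}\Big)^2-\frac14\Big]>0 .
\end{equation*}
By Theorem \ref{thm:ring}, the guaranteed cost $\lambda$ of \cite{XPD} becomes $\lambda+O(\tau_1+\tau_2)$ for all small delays, whatever their ratio. No network with fewer ports has this property, because a network with one port is a bank and Theorem \ref{thm:ae} applies to it.

\section{CONCLUSION}\label{sec:con}

Lossless networks that realize the same controller Hamiltonian at zero delay can behave very differently at small positive delay. For single-mode squeezing, and for an open class of multi-mode controllers, separate loops give infinite cost for almost all delays. Suitable separate loops nevertheless retain the cost of any robustly stabilizing controller at badly approximable delay ratios, and a suitable ring retains it at all ratios. The almost-everywhere instability uses resonances of arbitrarily high order. Loss and finite bandwidth, which we have not modeled, should remove the high-order collisions at the price of extra noise or distortion. Quantifying that trade-off and allowing time-varying uncertainty remain open.

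\appendix

We complete the proof of Theorem \ref{thm:ae} for banks with non-elliptic loops. Let $C_j$ consist of the two rows of $C$ that belong to port $j$. Loops with $Z_j\equiv0$ do not affect $X$ and are discarded. Since $\det B_j=1$ and $I-B_j$ is invertible, the real number $\Tr B_j$ is not $2$. A non-elliptic loop is therefore hyperbolic ($|\Tr B_j|>2$) or parabolic ($\Tr B_j=-2$).

\emph{Some loop is hyperbolic.} Its function $Z_j$ is rational in $e^{-s\tau_j}$, with limits $\pm\frac12C_j^\dag JC_j$ as $\re s\to\pm\infty$. Without poles it would be constant, and hence zero. Its poles are symmetric about the imaginary axis, because $Z_j$ is skew-Hermitian there. Thus $Z_j$ has a periodic sequence of simple poles, with a common residue $R_j\ne0$, on the line $\re s=(\ln\varrho_j)/\tau_j$. Here $\varrho_j>1$ is the spectral radius of $B_j$.

For almost every $\tau$, different hyperbolic loops give different lines. Then $Z$ is uniformly bounded on circles of a fixed small radius around these poles. On these circles,
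\begin{equation*}
s^2X^{-1}=sJ+F_\Delta J-JZJ+O(1/|s|).
\end{equation*}
The contour integrals tend to $-2\pi iJR_jJ\ne0$. Hence $X^{-1}$ has a pole with $\re s>0$.

\emph{No loop is hyperbolic.} A parabolic loop has $B_j=-(I+G_j)$ with $G_j^2=0$. The Bogoliubov condition makes $iJG_j$ Hermitian and doubled-up, and its rank is at most one. Inverting $I-e^{-s\tau_j}B_j$ gives
\begin{equation}\label{par}
Z_j=\frac{C_j^\dag JC_j}{2}\tanh\frac{s\tau_j}{2}+\frac{2ik_jc_jc_j^\dag}{\cosh^2(s\tau_j/2)} .
\end{equation}
Here $k_j$ is real, and $c_j$ now denotes a suitable vector with $\tilde c_j=c_j$. We put $\theta_j=\pi$. Then (\ref{Kbank}) still holds, and Steps 1 and 2 of the proof are unchanged. So is Step 3 if loops 1 and 2 are both elliptic.

Otherwise, we use (\ref{split}) with $f_j=\cosh^2(s\tau_j/2)/(2ik_j)$ for each parabolic loop $j\le2$. Let $p_j=1$ for an elliptic loop and $p_j=2$ for a parabolic loop, so that $p=p_1+p_2\in\{3,4\}$. Put $s=i\omega+\zeta\omega^{-2/p}$, with $\zeta$ in a compact subset of the open right half plane. By (\ref{coll}), $\omega'-\omega=o(\omega^{-2/p})$. Hence
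\begin{equation*}
f_j=(\beta_j\zeta^{p_j}+o(1))\,\omega^{-2p_j/p},\qquad\beta_j\ne0 .
\end{equation*}
By (\ref{others}) and (\ref{par}), $X'=i\omega J+Y$. Here $Y$ is a combination of $C_1^\dag JC_1$ and $C_2^\dag JC_2$ with coefficients $O(\omega^{2/3})$, plus a term $O(\log^4\omega)$. Therefore
\begin{equation*}
X'^{-1}=\frac{J}{i\omega}+\frac{JYJ}{\omega^2}+O(\omega^{-5/3}).
\end{equation*}

If loop $j$ is elliptic, then $v_j^\dag X'^{-1}v_j=O(1/\omega)=o(f_j)$. If it is parabolic, then $\tilde v_j=v_j$, and (\ref{odd}) gives $v_j^\dag Jv_j=0$ and $v_j^\dag JC_k^\dag JC_kJv_j=0$ for $k=1,2$. In that case $v_j^\dag X'^{-1}v_j=O(\omega^{-5/3})=o(f_j)$. The product of the off-diagonal entries of $\Psi$ is $-(|h|^2+o(1))/\omega^2$. It follows that
\begin{equation*}
\omega^2\det\Psi\to\beta_1\beta_2\zeta^p+|h|^2 .
\end{equation*}
The $p\ge3$ zeros of the limit are equally spaced on a circle around the origin, so one of them has positive real part. Hurwitz's and Fubini's theorems now finish the proof as in Step 3.
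\hfill $\Box$

\begin{thebibliography}{99}

\bibitem{JNP} M. R. James, H. I. Nurdin and I. R. Petersen, ``$H^\infty$ control of linear quantum stochastic systems,'' \emph{IEEE Trans. Automat. Control}, vol. 53, 2008.

\bibitem{XPD} C. Xiang, I. R. Petersen and D. Dong, ``Performance analysis and coherent guaranteed cost control for uncertain quantum systems using small gain and Popov methods,'' arXiv:1508.06377, 2015.

\bibitem{GNP} S. Grivopoulos, H. I. Nurdin and I. R. Petersen, ``On transfer function realizations for linear quantum stochastic systems,'' arXiv:1609.01843, 2016.

\bibitem{GP} S. Grivopoulos and I. R. Petersen, ``Bilinear Hamiltonian interactions between linear quantum systems via feedback,'' \emph{Automatica}, vol. 89, 2018.

\bibitem{GJN} J. E. Gough, M. R. James and H. I. Nurdin, ``Squeezing components in linear quantum feedback networks,'' \emph{Phys. Rev. A}, vol. 81, 023804, 2010.

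\bibitem{HVL} J. K. Hale and S. M. Verduyn Lunel, \emph{Introduction to Functional Differential Equations}. Springer, 1993.

\bibitem{BFP} C. Bonnet, A. R. Fioravanti and J. R. Partington, ``Stability of neutral systems with commensurate delays and poles asymptotic to the imaginary axis,'' \emph{SIAM J. Control Optim.}, vol. 49, 2011.

\bibitem{NB} L. H. V. Nguyen and C. Bonnet, ``$H_\infty$-stability analysis of various classes of neutral systems with commensurate delays and with chains of poles approaching the imaginary axis,'' hal-02307251, 2015.

\bibitem{GGP} J. E. Gough, S. Grivopoulos and I. R. Petersen, ``Isolated loops in quantum feedback networks,'' arXiv:1705.09916, 2017.

\bibitem{THM} G. Tabak, R. Hamerly and H. Mabuchi, ``Factorization of linear quantum systems with delayed feedback,'' arXiv:1803.01539, 2018.

\bibitem{Yok} S. Yokoyama \emph{et al.}, ``Feasibility study of a coherent feedback squeezer,'' arXiv:1912.06281, 2019.

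\bibitem{YS} V. A. Yakubovich and V. M. Starzhinskii, \emph{Linear Differential Equations with Periodic Coefficients}. Wiley, 1975.

\bibitem{DZ} R. D\'ager and E. Zuazua, \emph{Wave Propagation, Observation and Control in 1-d Flexible Multi-Structures}. Springer, 2006.

\bibitem{Ras} V. R\u{a}svan, ``Critical cases in neutral functional differential equations, arising from hydraulic engineering,'' \emph{Opuscula Math.}, vol. 42, pp. 605--633, 2022.

\bibitem{JL} S. Junca and B. Lombard, ``Stability of a critical nonlinear neutral delay differential equation,'' arXiv:1210.5831, 2012.

\bibitem{Karg} T. M. Karg \emph{et al.}, ``Remote Hamiltonian interactions mediated by light,'' arXiv:1901.06891, 2019.

\bibitem{GT} F. Gesztesy and E. Tsekanovskii, ``On matrix-valued Herglotz functions,'' \emph{Math. Nachr.}, vol. 218, 2000.

\bibitem{Cas} J. W. S. Cassels, ``Some metrical theorems in Diophantine approximation. I,'' \emph{Proc. Cambridge Philos. Soc.}, vol. 46, 1950.

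\bibitem{HW} G. H. Hardy and E. M. Wright, \emph{An Introduction to the Theory of Numbers}, 5th ed. Oxford University Press, 1979.

\bibitem{Jar} V. Jarn\'{\i}k, ``Zur metrischen Theorie der diophantischen Approximationen,'' \emph{Prace Mat.-Fiz.}, vol. 36, 1928--29.

\end{thebibliography}

\end{document}
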